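# Nonparametric Identification of Multivariate Mixtures with Infinitely Many Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-variate mixtures whose components have independent marginals. The mixing distribution is arbitrary, so the number of components $M$ may be finite, countable or a continuum. Kasahara and Shimotsu (2010) identify such a model when $M$ is finite and a bivariate probability matrix has rank $M$. We remove both requirements.

The gap between $M$ and that rank, which we call the excess, remains meaningful when both are infinite. It can be compared across mixtures that satisfy a stability condition, and every finite mixture satisfies this condition. We prove that a stable mixture of finite excess is the unique stable representation of least excess if the remaining variables separate its components and satisfy a rank inequality. No variable needs to be complete. For finite $M$ the result reduces to the Lovitz–Petrov generalization of Kruskal's theorem.

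Stability cannot be omitted. Any two mixing distributions on an interval with infinite supports and equal means can generate the same data, even when every variable is complete and one is unbiased. Hence the theorem of Hu and Schennach (2008) for continuous latent variables needs a further hypothesis. We supply one.

**Key words and phrases:** completeness; infinite mixture; Kruskal's theorem; latent class model; measurement error; number of components

## 1 Introduction

Mixture models describe a population whose members differ in ways that the researcher does not see. The number of types is usually taken to be finite, although traits such as ability or severity of disease need not take finitely many values. This article asks what remains of the identification theory when finiteness is dropped. The observed vector $W=(W_1,\dots,W_k)$, $k\ge3$, has distribution function

$$F(w)=\int_\Theta F_1^\theta(w_1)\cdots F_k^\theta(w_k)\,\pi(d\theta).\tag{1}$$

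The space of types $\Theta$, the mixing distribution $\pi$ and the component distributions $F_j^\theta$ are all unknown.

Kasahara and Shimotsu (2010, Propositions 2 and 4) treat the case of $M<\infty$ types, following Hall and Zhou (2003) for $M=2$. They tabulate two variables in a matrix $P_\Delta$, whose rank is at most $M$. If the rank equals $M$ and a third variable separates the components, an eigenvalue problem recovers the model.

Other results allow the rank to be smaller than $M$. Allman, Matias and Rhodes (2009) use the theorem of Kruskal (1977). Lovitz and Petrov (2023, Theorem 2) generalize that theorem. Their result shows that the representation is the only one with at most $M$ components if

$$2|S|\le 1+\sum_{j=1}^k\big(r_j(S)-1\big)\tag{2}$$

for every set $S$ of at least two components, where $r_j(S)$ is the dimension spanned by the $F_j^\theta$, $\theta\in S$. Sivan (2026) gives a polynomial-time algorithm under the Lovitz–Petrov condition. Further criteria are due to Domanov and De Lathauwer (2013), to Chiantini, Ottaviani and Vannieuwenhoven (2014) for generic parameters, and to Wang and Yuan (2026), who use nonnegativity. All of these require $M<\infty$.

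For a continuum of types, Kotlarski (1967) treats additive errors. The standard general result is Theorem 1 of Hu and Schennach (2008), which replaces the rank condition by injectivity of two integral operators. Hu (2025) studies measurements that are not injective, through linear factor models and a generalized Kruskal rank for operators.

Our results are as follows.

First, we define a substitute for $M-\operatorname{rank}P_\Delta$, the *excess*, and a *stability* condition under which it can be compared across representations. Stability holds for every finite mixture. It also holds when two variables have the same component distributions, and under link conditions of the kind used for ill-posed problems.

Second, our main result, Proposition 3, extends criterion (2) to stable mixtures of finite excess with an arbitrary mixing distribution. The excess need not be known, and all $k$ operators may fail to be injective. When the excess is zero, the matrices of Kasahara and Shimotsu recover the model through an explicit limit.

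Third, injectivity alone does not identify (1), however many variables are observed. The counterexample satisfies the assumptions of Hu and Schennach (2008).

The gain over the literature concerns infinite $M$. For finite $M$, our main result coincides with that of Lovitz and Petrov. Its proof rests on a form of Kneser's addition theorem for closed subspaces of $L^2$. We borrow the Dyson transform, and the device of normalizing by a generic element, from the finite-dimensional versions of that theorem (Hou, Leung and Xiang 2002; Mirandola and Zémor 2015; Beck and Lecouvey 2017).

Section 2 introduces stability and the excess. Section 3 states the identification results, Section 4 the counterexample, and Section 5 gives examples. All proofs of the propositions are in the Appendix.

## 2 Stability and the excess number of components

### 2.1 Definitions from two variables

A *representation* of $F$ consists of a standard Borel probability space $(\Theta,\pi)$ and measurable families $F_j^\theta$ that satisfy (1). Two representations are *equivalent* if $(F_1^\theta,\dots,F_k^\theta)$ has the same law under both. For finite mixtures with distinct components, this means equality up to labels.

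Each $W_j$ may be a vector, so variables may be grouped. We write $X=W_1$, $Y=W_2$ and $Z=(W_3,\dots,W_k)$. Function spaces are real, and sets are measurable.

Let $\mathcal H=L^2(\pi)$, so that $M=\dim\mathcal H$. Define

$$(L_jf)(\theta)=\int f\,dF_j^\theta .$$

This is a contraction from $L^2(W_j)$ to $\mathcal H$, with adjoint $L_j^*u=E[u(\theta)\mid W_j]$. For $S\subset\Theta$, define the *rank* and the *nullity*

$$r_j(S)=\dim\{1_SL_jf: f\text{ bounded}\},\qquad \nu_j(S)=\dim\{u\in\mathcal H: u=0\text{ off }S,\ L_j^*u=0\}.$$

If $S$ consists of finitely many components, then $\nu_j(S)=|S|-r_j(S)$. We call $W_j$ *complete* if $\nu_j(\Theta)=0$.

A *sieve* is a pair of nondecreasing sequences of finite-dimensional spaces $\mathcal F_n\subset L^2(X)$ and $\mathcal G_n\subset L^2(Y)$ such that, for bases $(f_a)$ and $(g_b)$, the matrix

$$P_n=\big(E[f_a(X)g_b(Y)]\big)_{a,b}$$

is square and nonsingular. This property depends only on $F$. Indicators of the cells of a partition $\Delta$ give the matrix $P_\Delta$.

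In any representation, $E[f(X)g(Y)]=\langle L_1f,L_2g\rangle$. Hence for each $u\in\mathcal H$ there is exactly one $\Pi_nu\in L_1\mathcal F_n$ with $u-\Pi_nu\perp L_2\mathcal G_n$. Let $U$ and $V$ be the closures of $\bigcup_nL_1\mathcal F_n$ and $\bigcup_nL_2\mathcal G_n$.

**Definition 1** *Fix a sieve. A representation is **stable** if $\sup_n\|\Pi_n\|<\infty$. Its **excess** $e$ is the codimension of $U$ in $\mathcal H$.*

The number $1/\|\Pi_n\|$ is the smallest uncentered canonical correlation, under $\pi$, between the vectors $(L_1f_a)_a$ and $(L_2g_b)_b$. For a partition, these are the vectors of cell probabilities of type $\theta$. Nonsingularity of $P_n$ says that the correlation is positive, and stability keeps it away from zero. This is the inf-sup condition of Babuška (1971). It allows the singular values of $P_n$ to tend to zero at any rate.

For a stable representation, $V$ also has codimension $e$ (Lemma 1 below). Therefore $\nu_1(S)\le e$ and $\nu_2(S)\le e$ for all $S$.

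### 2.2 Sufficient conditions for stability

When the operator $f\mapsto E[f(X)\mid Y]$ is compact, its first $n$ pairs of singular functions with nonzero singular values span the *canonical sieve*. We write $\asymp$ for equality up to positive constant factors.

**Proposition 1**

*(a) A representation with $M<\infty$ is stable for every sieve, and $e=M-\max_n\operatorname{rank}P_n$.*

*(b) A representation with $L_1\mathcal F_n=L_2\mathcal G_n$ for all $n$ is stable. There is one sieve, depending only on $F$, for which every representation with $F_1^\theta=F_2^\theta$ is stable and has $e=\nu_1(\Theta)$.*

*(c) Let $u_1,u_2,\dots$ be an orthonormal sequence in $\mathcal H$ whose closed span has codimension $q$. Let $\alpha_i$ and $\beta_i$ be positive nonincreasing sequences with $\alpha_i\beta_i\to0$. Suppose that, for $u\in\mathcal H$,*

$$\|L_1^*u\|^2\asymp\sum_i\alpha_i^2\langle u,u_i\rangle^2,\qquad \|L_2^*u\|^2\asymp\sum_i\beta_i^2\langle u,u_i\rangle^2.\tag{3}$$

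*Then the canonical sieve exists, the representation is stable for it, and $e=q$.*

Conditions of the form (3) are called link conditions (see Chen and Reiss 2011). The two rates may differ, and neither they nor the $u_i$ need be known. The canonical sieve depends only on $F$, so it serves all representations that satisfy (3), each with its own sequence and rates.

## 3 Nonparametric identification of general mixture models

In this section one sieve is fixed, and stability and excess refer to it. The following assumption corresponds to the condition of distinct eigenvalues in Kasahara and Shimotsu (2010).

**Assumption 1** *The map $\theta\mapsto(F_3^\theta,\dots,F_k^\theta)$ is one-to-one.*

### 3.1 Identification when the excess is zero

For bounded $f$, $g$ and $h$, define a matrix, a row vector and a column vector by

$$P_{n,h}=\big(E[f_a(X)g_b(Y)h(Z)]\big)_{a,b},\quad p_{n,f}=\big(E[f(X)g_b(Y)]\big)_b,\quad q_{n,g}=\big(E[f_a(X)g(Y)]\big)_a .$$

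All three are computed from $F$. Let $D_h(\theta)=E[h(Z)\mid\theta]$.

**Proposition 2** *Suppose that a representation is stable, has excess zero and satisfies Assumption 1. Then, for all bounded $f,g,h_1,\dots,h_m$,*

$$\int (L_1f)(L_2g)\,D_{h_1}\cdots D_{h_m}\,d\pi=\lim_{n\to\infty}p_{n,f}\,P_n^{-1}\,(P_{n,h_1}P_n^{-1})\cdots(P_{n,h_m}P_n^{-1})\,q_{n,g}.\tag{4}$$

*These limits determine the representation up to equivalence.*

The factors $P_{n,h}P_n^{-1}$ are the matrices that Kasahara and Shimotsu diagonalize. When $M$ is infinite we use their products instead of their eigenvectors. A binary $Z$ is still enough.

### 3.2 Identification when the excess is unknown

For finite mixtures, the number of components of $F$ is defined as the least number among its representations. By Proposition 1(a), this is the same as minimizing the excess, and the latter makes sense for infinite mixtures. We call $S$ a *single component* if the restriction of $\pi$ to $S$ is a point mass.

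**Proposition 3** *Consider a stable representation of $F$ that has finite excess $e$ and satisfies Assumption 1.*

*(a) Suppose that*

$$\sum_{j=3}^k\big(r_j(S)-1\big)\ \ge\ \nu_1(S)+\nu_2(S)+1\tag{5}$$

*for every $S$ with $\pi(S)>0$ that is not a single component. Then every stable representation of $F$ has excess at least $e$, and every stable representation with excess $e$ is equivalent to the given one.*

*(b) Suppose that for every $S$ with $\pi(S)>0$ there is $j\ge3$ with $r_j(S)=\infty$. Then every stable representation of $F$ with finite excess is equivalent to the given one.*

The competing representation need not satisfy Assumption 1 or (5). If two representations both satisfy them, we may apply part (a) to the one with the larger excess. This gives the following corollary.

**Corollary 1** *In the class of stable representations that have finite excess and satisfy Assumption 1 and (5), $F$ determines the excess and, up to equivalence, the representation.*

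**Remark 1**

1. If $X$ and $Y$ are complete, then (5) follows from Assumption 1. Take $M<\infty$ and the constant sieve given by a nonsingular $M\times M$ matrix $P_\Delta$. We obtain the identification statement in Proposition 2 of Kasahara and Shimotsu (2010).

2. For $M<\infty$, substituting $\nu_j(S)=|S|-r_j(S)$ turns (5) into (2), and the case $|S|=2$ implies Assumption 1. For infinite $S$, inequality (2) gives no information, whereas the right side of (5) stays finite.

3. Suppose that $k=3$ and $\pi$ has no atoms. Then (5) holds if any $\nu_1(\Theta)+\nu_2(\Theta)+2$ of the distributions $F_3^\theta$ are linearly independent. This is a Kruskal condition for a continuum of types, and it allows $Z$ to take finitely many values.

4. Part (b) needs no minimality, and its hypothesis can hold only for infinite mixtures.

5. For $e>0$ our proof is not constructive. Infinite excess and estimation from a sample are not treated here.

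### 3.3 Identically distributed marginals

In the repeated measurement model of Hettmansperger and Thomas (2000), $F_1^\theta=\dots=F_k^\theta$. There, $k\ge2M-1$ variables identify $M$ components (see also Vandermeulen and Scott 2019). By Proposition 1(b), stability is automatic in this model, and we obtain a bound that does not involve $M$.

**Corollary 2** *Consider only representations with $F_1^\theta=\dots=F_k^\theta$. Suppose that one of them satisfies Assumption 1 and has nullity $\nu_1(\Theta)=q<\infty$.*

*(a) If $k\ge2q+3$, every representation with nullity at most $q$ is equivalent to it.*

*(b) If $\pi$ has no atoms and $k\ge3$, every representation with finite nullity is equivalent to it.*

For $M\ge2$ distinct Bernoulli components, $q=M-2$, and part (a) returns the bound $2M-1$.

## 4 Failure of identification without stability

One might expect completeness of $X$ and $Y$, with Assumption 1, to be the infinite counterpart of the conditions of Kasahara and Shimotsu. The next proposition shows that it is not.

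**Proposition 4** *Let $\pi\ne\tilde\pi$ be probability measures on $[-1,1]$ with infinite supports and equal means.*

*(a) For every $k\ge3$, there are two representations of the same $F$, with mixing distributions $\pi$ and $\tilde\pi$, such that in both of them and for every $j$:*

- *(i) $W_j$ ranges over a compact interval, with a positive and jointly continuous conditional density $p_j(w\mid\theta)$;*
- *(ii) if $\eta$ is a finite signed measure on $[-1,1]$ and $\int p_j(\cdot\mid\theta)\,\eta(d\theta)=0$, then $\eta=0$;*
- *(iii) if $f$ is integrable, $i\ne j$ and $E[f(W_j)\mid W_i]=0$, then $f=0$;*
- *(iv) $E[W_1\mid\theta]=\theta$.*

*(b) Let $k=3$, and let $Z$ be binary with $\Pr(Z=1\mid\theta)=(2+\theta)/4$. There are two representations of the same $F$, with mixing distributions $\pi$ and $\tilde\pi$, such that $X$ and $Y$ satisfy (i) and (ii) in both, and $F_1^\theta=F_2^\theta$ in the first.*

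*(c) Let $1\le\tau_n\to\infty$. There are a trivariate $F$, a sieve with $\dim\mathcal F_n=n$, and two inequivalent representations that have excess zero, satisfy Assumption 1, and have $\|\Pi_n\|\le\tau_n$.*

In part (a), $\pi$ may be discrete and $\tilde\pi$ continuous. Part (b) shows that stability must also be required of the competing representation. Part (c) shows that no growth of $\|\Pi_n\|$ can be allowed.

Theorem 1 of Hu and Schennach (2008) asserts identification of (1) for $k=3$ and continuous $\theta$ under four conditions besides conditional independence. The densities are bounded. The integral operators from $\theta$ to $X$ and from $X$ to $Y$ are injective. Distinct types have distinct distributions of $Z$. Finally, a known functional, such as the mean, maps $F_1^\theta$ to $\theta$.

Choose $\pi$ and $\tilde\pi$ with different positive, continuous, symmetric densities. Both representations in part (a) then satisfy all these conditions, so the conditions are not sufficient. The argument of Hu and Schennach relies on uniqueness of the spectral decomposition of an operator $LDL^{-1}$, but this operator is only densely defined and need not be bounded. By Propositions 1(c) and 2, identification does hold among representations that also satisfy (3) with $q=0$.

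## 5 Examples

### 5.1 Infinitely many latent classes

Let $X$ and $Y$ be Poisson with mean $t_\theta$, where $\theta=1,2,\dots$. Let $Z$ be binary with success probability $s_\theta$. Suppose that the $t_\theta$ are distinct and that the $s_\theta$ are distinct.

By uniqueness of Laplace transforms, $X$ and $Y$ are complete. Propositions 1(b) and 3 identify the model among all mixtures, discrete or continuous, in which $X$ and $Y$ are complete and have the same component distributions. The competing components need not be Poisson.

### 5.2 A continuum of types with no complete variable

Let $\pi$ be an atomless distribution on the circle. Let $X=\theta+\varepsilon_1$ and $Y=\theta+\varepsilon_2$, with independent errors. Suppose that the Fourier coefficients of $\varepsilon_j$ vanish at exactly $q_j<\infty$ integers. Let $Z$ be binomial with $q_1+q_2+1$ trials and a success probability that is one-to-one in $\theta$.

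Let $\mathcal F_n=\mathcal G_n$ consist of the trigonometric polynomials of degree at most $n$ that omit all these frequencies. Both $L_1$ and $L_2$ map this space onto itself, so the representation is stable and $e\le q_1+q_2$. If $\pi(S)>0$, then $\nu_j(S)\le q_j$ and $r_3(S)=q_1+q_2+2$. Hence Proposition 3(a) applies, and the competing errors need not be additive. If $\pi$ is uniform and $q_1,q_2>0$, none of the three variables is complete.

### 5.3 Sharpness of the rank inequality

Let $J$ be the tridiagonal matrix indexed by $0,1,2,\dots$, with zero diagonal and with $1/2$ on the two adjacent diagonals. Obtain $\tilde J$ by changing the entry $(1,1)$ to $1$. Let $\pi\ne\tilde\pi$ be their spectral measures, which are supported in $[-2,2]$, and let $p_n$ and $\tilde p_n$ be their orthonormal polynomials. Then $\pi$ is the semicircle law, and $\int p_ap_b\theta^d\,d\pi=(J^d)_{ab}$. The same formula holds with tildes.

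Let $\ell_n$ be the Legendre polynomials, orthonormal for the uniform distribution on $[-1,1]$. Relative to that distribution, give both $X$ and $Y$ the conditional density

$$1+\sum_{n\ge2}\epsilon_np_n(\theta)\ell_n(x).$$

Let $Z$ be binomial with two trials and success probability $(3+\theta)/6$. Define a second model with $\tilde\pi$ and $\tilde p_n$, and choose the $\epsilon_n>0$ so small that both densities are positive.

We have $(J^d)_{ab}=(\tilde J^d)_{ab}$ for $d\le2$ and $a,b\ne1$. The two models therefore give the same $F$. They are inequivalent, and both are stable with excess one. In the first, $r_3(S)=3$ and $\nu_1(S)=\nu_2(S)\le1$. Thus the term $+1$ in (5) cannot be removed, even for atomless $\pi$. With three trials, (5) holds.

## 6 Appendix: proofs

Sets and functions are identified when they agree almost everywhere. A product of linear spaces of functions means the linear span of the products.

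### 6.1 Two lemmas

**Lemma 1** *For a stable representation, $\mathcal H$ is the direct sum of $U$ and $V^\perp$, and $\Pi_n$ converges strongly to the projection $\Pi$ onto $U$ along $V^\perp$. In particular, $\dim V^\perp=e$ and $V\cap U^\perp=0$.*

*Proof.* By density and uniform boundedness, $\Pi_nu\to u$ for $u\in U$. Also $\Pi_n=0$ on $V^\perp$. Hence $U\cap V^\perp=0$. For any $u\in\mathcal H$, a weak cluster point $v$ of $(\Pi_nu)$ lies in $U$ and satisfies $u-v\perp V$. The assertions follow. $\square$

The second lemma is the addition theorem. We use the monotone class theorem in the following form. An algebra of bounded real functions that contains $1$ and is closed under bounded pointwise limits equals $L^\infty(\mathcal N)$ for some $\sigma$-field $\mathcal N$. A set is *trivial* if it or its complement is null.

**Lemma 2** *Let $(\Omega,\lambda)$ be a nonzero finite measure space. Let $G\subset H$ be closed subspaces of $L^2(\lambda)$ with $\dim H/G=\delta<\infty$, and put $\mathcal W=\{w\in L^\infty(\lambda): wG\subset H\}$.*

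*(a) There is a set $\Omega_0$ such that $1_{\Omega_0}\mathcal W\subset\mathcal W$, the space $1_{\Omega_0}\mathcal W$ is the $L^\infty$ space of a $\sigma$-field on $\Omega_0$, and $1_{\Omega\setminus\Omega_0}\mathcal W$ is finite-dimensional.*

*(b) If only trivial sets $E$ satisfy $1_E\mathcal W\subset\mathcal W$, then $\dim\mathcal W\le\delta+1$.*

*Proof.* We first prove a claim.

*Claim.* There is a closed space $G'$ with $G\subset G'\subset H$ such that $\mathcal B=\{w\in L^\infty: wG'\subset G'\}$ has the form $L^\infty(\mathcal N)$, lies in $\mathcal W$, and has codimension at most $\delta$ in $\mathcal W$.

Consider the pairs of linear spaces $(G',\mathcal V)$ with

$$G\subset G',\qquad 1\in\mathcal V\subset\mathcal W,\qquad \mathcal VG'\subset H,\qquad \dim\mathcal W/\mathcal V\le\dim G'/G .$$

The pair $(G,\mathcal W)$ is one of them. In each pair $G'\subset H$, so $G'$ is closed and $\dim G'/G\le\delta$. Choose a pair that maximizes $\dim G'/G$.

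For $g\in G'$, put $G''=G'+g\mathcal V$ and $\mathcal V'=\{v\in\mathcal V: vg\in G'\}$. Then $1\in\mathcal V'$, $\dim\mathcal V/\mathcal V'=\dim G''/G'$, and

$$\mathcal V'G''\subset\mathcal VG'+(\mathcal V'g)\mathcal V\subset H .$$

So $(G'',\mathcal V')$ is again such a pair, and maximality gives $g\mathcal V\subset G'$. Thus $\mathcal V\subset\mathcal B$. Also $\mathcal B\subset\mathcal W$, because $\mathcal BG\subset G'\subset H$. Finally, $\mathcal B$ is a unital algebra closed under bounded pointwise limits. This proves the claim.

(a) Let $Q$ be the orthogonal projection onto $G'$. Multiplication by $b\in\mathcal B$ is self-adjoint and preserves $G'$, so it commutes with $Q$. For $w\in\mathcal W$, put $T_w=(I-Q)wQ$. This operator has finite rank, because $wG\subset H$ and both $G'/G$ and $H/G'$ are finite-dimensional. It commutes with $\mathcal B$, and it vanishes when $w\in\mathcal B$. Hence the sum $N$ of the ranges of all the $T_w$ is finite-dimensional, and $\mathcal BN\subset N$.

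Let $\Omega_0\in\mathcal N$ be a set of largest measure on which all elements of $N$ vanish. If $b\in\mathcal B$ and $bN=0$, then $\{b\ne0\}\subset\Omega_0$. So $1_{\Omega\setminus\Omega_0}\mathcal B$ embeds in the space of linear maps of $N$ and is finite-dimensional. Since $\dim\mathcal W/\mathcal B<\infty$, the space $1_{\Omega\setminus\Omega_0}\mathcal W$ is finite-dimensional too.

For $w\in\mathcal W$, we have $(I-Q)1_{\Omega_0}wQ=1_{\Omega_0}T_w=0$, which says that $1_{\Omega_0}w\in\mathcal B$. Thus $1_{\Omega_0}\mathcal W=1_{\Omega_0}\mathcal B$, and (a) follows.

(b) The set $\Omega_0$ is now trivial. If $\Omega_0=\Omega$, then $\mathcal W=L^\infty(\mathcal N)$. Every set in $\mathcal N$ is then trivial, and $\dim\mathcal W=1$. We may therefore assume that $\Omega_0$ is null, so that $\dim\mathcal W<\infty$.

We show that the elements of $\mathcal W$ have only countably many supports. Every non-null set contains a non-null subset $A$ that minimizes $\dim1_A\mathcal W$. On such an $A$, each $w\in\mathcal W$ is either zero or almost everywhere nonzero. By exhaustion, $\Omega$ is a countable disjoint union of sets $A_i$ with the latter property.

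Put $\mathcal W_i=\{w\in\mathcal W:1_{A_i}w=0\}$. The support of $w$ is determined by $\{i: w\in\mathcal W_i\}$. This index set is in turn determined by the intersection of the $\mathcal W_i$ that contain $w$. Since $\dim\mathcal W<\infty$, that intersection is an intersection of finitely many $\mathcal W_i$. There are only countably many such intersections.

For each nontrivial support $E$, the subspace $\{w\in\mathcal W:1_Ew\in\mathcal W\}$ is proper. Choose $w_0\in\mathcal W$ outside all these subspaces, with $\|w_0-1\|_\infty<1/2$.

The space $w_0G\subset H$ is closed and has codimension at most $\delta$ in $H$. Otherwise some nonzero $g\in G$ would be orthogonal to it, which gives $\int w_0g^2\,d\lambda=0$. Apply the claim to $w_0G\subset H$. We obtain an algebra $L^\infty(\mathcal N')$ of codimension at most $\delta$ in $w_0^{-1}\mathcal W$.

If $E\in\mathcal N'$, then $1_Ew_0$ lies in $\mathcal W$ and has support $E$. By the choice of $w_0$, the set $E$ is trivial. So the algebra is one-dimensional, and $\dim\mathcal W\le\delta+1$. $\square$

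### 6.2 Proof of Proposition 1

(a) The operator $L_1$ is injective on $\mathcal F_n$, because $P_n$ is nonsingular. So $\dim\mathcal F_n\le M$, the sieve is eventually constant, and $\dim U=\max_n\operatorname{rank}P_n$.

(b) Under the first hypothesis, $\Pi_n$ is an orthogonal projection.

For the second statement, suppose that $F$ has a representation with $F_1^\theta=F_2^\theta$. Go through a dense sequence in $L^2(X)$, and retain a function if the matrix $(E[f_a(X)f_b(Y)])$ of retained functions stays nonsingular. Let $\mathcal F_n=\mathcal G_n$ be spanned by the first $n$ retained functions, or by all of them if there are fewer. In every representation with $L_1=L_2$, this matrix is the Gram matrix of the $L_1f_a$. Hence $U$ is the closure of the range of $L_1$, and $e=\nu_1(\Theta)$.

(c) Identify the closed span of the $u_i$ with $\ell^2$. Regard $\alpha$, $\beta$ and $\gamma=\alpha\beta$ as diagonal operators. By (3), $L_1^*$ and $L_2^*$ vanish on the orthogonal complement of this span. On the span, $L_1^*=A\alpha$ and $L_2^*=B\beta$, where $A$ and $B$ are bounded and bounded below. Thus $E[f(X)\mid Y]=B\gamma A^*f$, and this operator is compact.

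Let $(\rho_i,f_i,g_i)$ be its singular system. Its kernel equals $\ker L_1$, so the $L_1f_i$ span a dense subspace of $\ell^2$. Hence $e=q$.

For stability we use the interpolation argument of Peetre (1968). Let $f=\sum x_if_i$ be a finite sum, and put $y=A^*f$. For a constant $c$ we have $\|y\|\le c\|x\|$ and $\|\gamma y\|\le c\|\rho x\|$. Given $s>0$, split $x$ according to whether $\rho_i^2\ge s$. Apply the first bound to the part with $\rho_i^2\ge s$ and the second to the rest. This gives

$$\sum_i\omega(\gamma_i^2)y_i^2\le2c^2\sum_i\omega(\rho_i^2)x_i^2\tag{6}$$

for $\omega(t)=\min(t,s)$. Inequality (6) also holds for $\omega=1$. Every bounded nonnegative concave function on $(0,\infty)$ is a nonnegative constant plus an integral of the functions $\min(t,s)$ against a positive measure. So (6) holds for all such functions.

Define

$$\omega_1(t)=\sup_i\min(\alpha_i^2,t/\beta_i^2),\qquad \omega_2(t)=\sup_i\min(\beta_i^2,t/\alpha_i^2).$$

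Monotonicity of $\alpha$ and $\beta$ gives $\omega_1(t)\omega_2(t)\le t$. The function $\omega_1$ is bounded and nondecreasing, and $\omega_1(t)/t$ is nonincreasing. Hence the concave function $\inf_s\omega_1(s)(1+t/s)$ lies between $\omega_1$ and $2\omega_1$. Since $\omega_1(\gamma_i^2)\ge\alpha_i^2$, inequality (6) yields

$$\Big\|\sum_ix_iL_1f_i\Big\|^2=\|\alpha y\|^2\le4c^2\sum_i\omega_1(\rho_i^2)x_i^2 .$$

The same holds for $L_2g_i$ and $\omega_2$, after enlarging $c$. Finally,

$$\Pi_nu=\sum_{i\le n}\rho_i^{-1}\langle u,L_2g_i\rangle L_1f_i .$$

The two bounds and $\omega_1(\rho_i^2)\omega_2(\rho_i^2)\le\rho_i^2$ give $\|\Pi_n\|\le4c^2$. $\square$

### 6.3 Proof of Proposition 2

The row vector of coefficients of $\Pi_nu$ in the basis $(L_1f_a)$ is $(\langle u,L_2g_b\rangle)_b\,P_n^{-1}$. Conditional independence gives $(P_{n,h})_{ab}=\langle D_hL_1f_a,L_2g_b\rangle$. So the matrix product in (4) equals

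$$\langle\Pi_nD_{h_m}\cdots\Pi_nD_{h_1}\Pi_nL_1f,\ L_2g\rangle .$$

The $\Pi_n$ are uniformly bounded and, by Lemma 1, converge strongly to the identity. This proves (4).

By Assumption 1, we may label each type by its distribution of $Z$. Let the $h_i$ be indicators of orthants with rational corners. For $f,g\ge0$, formula (4) gives all mixed moments of the bounded coordinates $D_{h_i}$ under the finite measure $(L_1f)(L_2g)\,d\pi$. These moments determine that measure.

The choice $f=g=1$ gives $\pi$. The choice $f=1\{X\le x\}$, $g=1$ gives $F_1^\theta(x)$ as a density with respect to $\pi$. The same argument gives $F_2^\theta(y)$. $\square$

### 6.4 Proof of Proposition 3

Consider a second stable representation, marked by tildes. We may assume that its excess $\tilde e$ is finite.

Let $\Omega$ be the disjoint union of $\Theta$ and $\tilde\Theta$, with measure $\lambda=\pi+\tilde\pi$. Then $L^2(\lambda)=\mathcal H\oplus\tilde{\mathcal H}$. Let $\sigma=1$ on $\Theta$ and $\sigma=-1$ on $\tilde\Theta$. Put

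$$C_j=\{(L_jf,\tilde L_jf): f\text{ bounded}\},\qquad C=C_3\cdots C_k,\qquad G=\overline{C_1},\qquad K=\overline{\sigma C_2}.$$

Each $C_j$ contains $1$. The two representations give the same $F$, so $CG\perp K$.

*Step 1: the consequences of stability.* Let $G_0\subset G$ be the closure of $\{(L_1f,\tilde L_1f): f\in\bigcup\mathcal F_n\}$. Let $K_0\subset K$ be the closure of $\{(L_2g,-\tilde L_2g): g\in\bigcup\mathcal G_n\}$.

Suppose that $(u,\tilde u)\perp K_0$. Then $\langle u,L_2g\rangle=\langle\tilde u,\tilde L_2g\rangle$ for $g\in\mathcal G_n$. The representations share the matrix $P_n$, so $\Pi_nu=L_1f$ and $\tilde\Pi_n\tilde u=\tilde L_1f$ with the same $f\in\mathcal F_n$. By Lemma 1, $(\Pi u,\tilde\Pi\tilde u)\in G_0$. Hence $K_0^\perp\subset G_0+(V^\perp\oplus\tilde V^\perp)$, and

$$\dim(G_0+K_0)^\perp\le e+\tilde e.\tag{7}$$

If $(0,\tilde u)\in G_0$, then $\tilde u\in\tilde U\cap\tilde V^\perp=0$. If $(0,\tilde u)\in K_0$, then $\tilde u\in\tilde V\cap\tilde U^\perp=0$. Thus

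$$\text{no nonzero element of }G_0\text{ or }K_0\text{ vanishes on }\Theta.\tag{8}$$

*Step 2: splitting $\Omega$.* By (7), Lemma 2(a) applies to $G\subset K^\perp$. Let $\mathcal W\supset C$ and $\Omega_0$ be as in that lemma.

Call a set $E$ *balanced* if $1_EC\subset\mathcal W$. The set $\Omega\setminus\Omega_0$ is balanced. Partition it into as many non-null balanced sets $E_1,\dots,E_t$ as possible, with $t=0$ if it is null. The number of parts is bounded, because their indicators are independent elements of $1_{\Omega\setminus\Omega_0}\mathcal W$. The difference of two nested balanced sets is balanced, so every balanced subset of $E_i$ is trivial in $E_i$. Put $S_i=E_i\cap\Theta$.

The space

$$\mathcal A=1_{\Omega_0}\mathcal W+\operatorname{span}\{1_{E_1},\dots,1_{E_t}\}$$

is an algebra of the form $L^\infty(\mathcal N)$, and $\mathcal AC\subset\mathcal W$. Since $1\in G$ and $\sigma\in K$,

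$$\int a\sigma\,d\lambda=0\qquad\text{for all }a\in\mathcal A.\tag{9}$$

In particular, $\pi(E\cap\Theta)=\lambda(E)/2$ for $E\in\mathcal N$, and so $\pi(S_i)>0$.

The algebra $\mathcal A$ contains $1_{\Omega_0}C_j$ for $j\ge3$. By Assumption 1, the functions $\theta\mapsto F_j^\theta(w)$, with $j\ge3$ and $w$ rational, separate the points of $\Theta$. A countable separating family of Borel functions generates the $\sigma$-field of a standard Borel space. Therefore

$$\text{every bounded measurable function on }\Theta\cap\Omega_0\text{ extends to an element of }1_{\Omega_0}\mathcal A.\tag{10}$$

Put $G_1=\overline{\mathcal AG}$, $K_1=\overline{\mathcal AK}$ and $R=(G_1+K_1)^\perp$. All three are invariant under $\mathcal A$. We have $\mathcal A\subset G_1$, $\sigma\mathcal A\subset K_1$ and $CG_1\perp K_1$. By (7),

$$\dim R+\dim G_1/G_0+\dim K_1/K_0\le e+\tilde e.\tag{11}$$

*Step 3: a lower bound on $\dim R$.* Fix $E=E_i$. Put $H_2=1_EG_1$ and $H_j=C_jH_{j-1}$ for $j=3,\dots,k$. These spaces increase with $j$, are supported in $E$, and are orthogonal to $K_1$. They therefore lie between $1_EG_1$ and $1_EG_1\oplus1_ER$, and so they are closed.

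Apply Lemma 2(b) on $E$ to $H_{j-1}\subset H_j$. The corresponding multiplier space $\mathcal W^{(j)}$ contains $1_EC_j$. To check the hypothesis, suppose that $E'\subset E$ and $1_{E'}\mathcal W^{(j)}\subset\mathcal W^{(j)}$. Then $1_{E'}H_j\subset H_j$, and hence $1_{E'}H_k\subset H_k$. It follows that $1_{E'}CG\subset H_k\perp K$. So $E'$ is balanced, and it is trivial in $E$.

The lemma gives $\dim1_EC_j-1\le\dim H_j/H_{j-1}$. Summing over $j$ and $i$,

$$\dim R\ge\sum_{i=1}^t\sum_{j=3}^k\big(\dim1_{E_i}C_j-1\big).\tag{12}$$

*Step 4: lower bounds on the two quotients.* Restriction to $\Theta$ induces a linear map $G_1/G_0\to\mathcal H/U$. Let $\kappa_1$ be the dimension of its kernel. The codimension of its image is at most the dimension of

$$N_1=\{u\in\mathcal H:(u,0)\perp G_1\}.$$

Let $u\in N_1$. By (10) and $\mathcal A\subset G_1$, the function $u$ vanishes on $\Theta\cap\Omega_0$. Each $1_{S_i}u$ lies in $N_1$, and hence in the kernel of $L_1^*$. Thus $\dim N_1\le\sum_i\nu_1(S_i)$, and

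$$\dim G_1/G_0\ge\kappa_1+e-\sum_i\nu_1(S_i).$$

The same argument applies to $K_1/K_0\to\mathcal H/V$, with kernel dimension $\kappa_2$ and with $\nu_2$ in place of $\nu_1$. Substituting both bounds and (12) into (11) gives

$$\sum_{i=1}^t\Big[\sum_{j=3}^k\big(\dim1_{E_i}C_j-1\big)-\nu_1(S_i)-\nu_2(S_i)\Big]+\kappa_1+\kappa_2\ \le\ \tilde e-e.\tag{13}$$

*Step 5: two properties.* We now establish the following, in part (a) under the assumption $\tilde e\le e$.

- (P1) Each $S_i$ is a single component, and the elements of $C_3,\dots,C_k$ are constant on each $E_i$.
- (P2) No nonzero element of $G_1$ or $K_1$ vanishes on $\Theta$.

Consider part (a). We have $\dim1_{E_i}C_j\ge r_j(S_i)$. If $S_i$ is not a single component, then by (5) the $i$-th bracket in (13) is at least one. If $S_i$ is a single component, then $\nu_1(S_i)=\nu_2(S_i)=0$, because $L_j1=1$. The bracket is then nonnegative, and it vanishes only if $C_3,\dots,C_k$ are constant on $E_i$.

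Hence $\tilde e\ge e$ always. If $\tilde e=e$, then (P1) holds and $\kappa_1=\kappa_2=0$. An element of $G_1$ or $K_1$ that vanishes on $\Theta$ then lies in $G_0$ or $K_0$, and (8) gives (P2).

Consider part (b). The spaces $1_{E_i}C_j$, $j\ge3$, are finite-dimensional, while $\pi(S_i)>0$. The hypothesis therefore forces $t=0$. So (P1) is vacuous, and $C_j\subset\mathcal A$ for $j\ge3$.

The $\sigma$-field $\mathcal N$ has no atom $E$, since $E\cap\Theta$ would have positive measure and rank one for every $j\ge3$. By (8) and (11), the elements of $G_1$ that vanish on $\Theta$ form a finite-dimensional space. This space is invariant under $\mathcal A$. If it contained some $g\ne0$, we could find infinitely many disjoint $E\in\mathcal N$ with $1_Eg\ne0$, a contradiction. The same holds for $K_1$, which proves (P2).

*Step 6: equivalence.* By (P1), $C_j\subset\mathcal A$ for $j\ge3$. By (P1) and (10), every bounded measurable function on $\Theta$ extends to an element of $\mathcal A$.

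Given $c\in C_1$, choose $a\in\mathcal A$ with $a=c$ on $\Theta$. Then $c-a\in G_1$ vanishes on $\Theta$, so $c=a$ by (P2). For $c\in C_2$, use $\sigma(c-a)\in K_1$ in the same way. Thus $\mathcal A$ contains every $C_j$, and so it contains every polynomial in their elements.

By (9), the bounded random variables $F_j^\theta(w)$ under $\pi$ have the same mixed moments as their counterparts under $\tilde\pi$. The two representations are therefore equivalent. $\square$

### 6.5 Proof of Corollary 2

By Proposition 1(b), all these representations are stable for one sieve, with excess equal to nullity.

In (a), let $S$ be non-null and not a single component. Assumption 1 gives $r_j(S)\ge2$ for every $j$. The left side of (5) is then at least $k-2\ge2q+1$, so Proposition 3(a) applies.

In (b), $L^2(S)$ is infinite-dimensional for every non-null $S$, while $\nu_3(S)\le q$. Hence $r_3(S)=\infty$, and Proposition 3(b) applies. $\square$

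### 6.6 Proof of Proposition 4

(a) For each $j$ we build two lists of polynomials, $\varphi_{j,0},\varphi_{j,1},\dots$ and $\tilde\varphi_{j,0},\tilde\varphi_{j,1},\dots$. At every stage we maintain

$$\int\prod_{j=1}^k\varphi_{j,n_j}\,d\pi=\int\prod_{j=1}^k\tilde\varphi_{j,n_j}\,d\tilde\pi\tag{14}$$

for all indices defined so far. We also maintain that, on each side, these products have distinct degrees. Start with $\varphi_{j,0}=\tilde\varphi_{j,0}=1$ and $\varphi_{1,1}=\tilde\varphi_{1,1}=\theta$. Then (14) holds because the means agree.

Suppose that we wish to append a polynomial $\varphi$ to list $j$. Let $\psi$ and $\tilde\psi$ run through the corresponding products over the variables other than $j$. The $\tilde\psi$ have distinct degrees and $\tilde\pi$ has infinite support, so they are linearly independent in $L^2(\tilde\pi)$. Hence some $\tilde\varphi$ in their span solves the finitely many equations

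$$\int\tilde\varphi\,\tilde\psi\,d\tilde\pi=\int\varphi\,\psi\,d\pi .$$

Add to $\tilde\varphi$ an orthogonal polynomial of $\tilde\pi$ whose degree exceeds those of all existing products. The equations still hold. We call the result a *partner* of $\varphi$.

Given $j$, $m\ge0$ and $l\ge1$, append $\varphi=\theta^m+\theta^N/l$ together with a partner. Here $N$ exceeds $m$ and the degrees of all existing products. Both maintained properties survive. The same step is available with the two sides exchanged. Carry out all these countably many steps. In the end (14) holds for all indices, and each of the $2k$ lists spans a dense subspace of $C[-1,1]$.

Let $\ell_n$ be the Legendre polynomials of Section 5.3. Let $b_n$ be the largest of the numbers $\|\varphi_{j,n}\|_\infty\|\ell_n\|_\infty$, over all $j$ and both sides. Each list is linearly independent. So there are nondecreasing constants $c_n\ge1$ such that

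$$\max_{m\le n}|x_m|\le c_n\Big\|\sum_{m\le n}x_m\varphi_{j,m}\Big\|_{L^2(\pi)}$$

for all $j$ and $x$, and likewise with tildes. Put $\epsilon_0=1$ and $\epsilon_n=4^{-n}/(b_nc_n)$ for $n\ge1$. This choice of weights follows an idea of Erdős and Straus (1953). Relative to the uniform distribution on $[-1,1]$, define

$$p_j(w\mid\theta)=\sum_{n\ge0}\epsilon_n\varphi_{j,n}(\theta)\ell_n(w),\qquad \tilde p_j(w\mid\theta)=\sum_{n\ge0}\epsilon_n\tilde\varphi_{j,n}(\theta)\ell_n(w).$$

The series converge uniformly, integrate to one, and lie in $[2/3,4/3]$. This gives (i). By (14), the two joint densities of $W$ agree term by term.

A measure $\eta$ as in (ii) annihilates every $\varphi_{j,n}$, so it is zero by density.

For (iii), suppose that $E[f(W_j)\mid W_i]=0$. Applying (ii) to $\eta=(L_jf)\pi$ and the variable $W_i$ gives $L_jf=0$ almost everywhere. Now $L_jf=\sum_n\epsilon_n\hat f_n\varphi_{j,n}$, where the Legendre coefficients satisfy $|\hat f_n|\le\|f\|_1\|\ell_n\|_\infty$. For all $N\ge m$,

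$$|\epsilon_m\hat f_m|\le c_N\|f\|_1\sum_{n>N}\epsilon_nb_n\le4^{-N}\|f\|_1 .$$

So every $\hat f_m$ vanishes, and $f=0$. The same arguments apply with tildes.

Finally, $E[W_1\mid\theta]=\epsilon_1\theta/\sqrt3$ in both representations. Rescaling $W_1$ gives (iv).

(b) Fix both lists of the third variable as $1,\theta$, and start the other lists with $1$ only. Carry out the steps above for $j=1,2$. After each step, append the new polynomial on the side without tildes to the list of variable $3-j$ as well, together with a partner.

On each side and for each $j\in\{1,2\}$, the polynomials $\varphi_{j,n}$ and $\theta\varphi_{j,n}$ keep distinct degrees. This is all that the construction of partners requires. In the end $\varphi_{1,n}=\varphi_{2,n}$ for all $n$. Define the densities of $X$ and $Y$ as in (a). The probabilities of $Z$ are affine in $\theta$, so (14) again gives equality of the two distributions.

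(c) Take the pair in (a) with $k=3$. By (i) and (iii), its canonical sieve exists, and the singular functions form bases of $L^2(X)$ and $L^2(Y)$. By (ii), both representations have excess zero. Let $\beta_m$ be the larger of the norms of their $m$-th projections, with $\beta_0=0$.

Next, translate the first representation in (b) so that each of its variables has a range disjoint from the one in (a). With the sieve of Proposition 1(b), it has orthogonal projections and excess zero. Mix it, with weight $1/2$, into each member of the pair.

Use the direct sum of the $m(n)$-th spaces of the first sieve and the $(n-m(n))$-th spaces of the second, where the $0$-th spaces are zero. Choose $m(n)$ so that $m(n)$ and $n-m(n)$ are nondecreasing and unbounded and $\beta_{m(n)}\le\tau_n$. The projections are orthogonal direct sums, so their norms are at most $\tau_n$. Both representations have excess zero and satisfy Assumption 1. They are inequivalent by (iv). $\square$
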